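\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ts}{\theta_\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Bayesian computation for Gibbs random fields without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of Bayesian computation with an intractable normalizing constant grows with the size of the data. The data are a window of a stationary Gibbs random field or point process with finite range, and the likelihood is conditional on the border of the window. We show that the auxiliary Markov chain does not have to mix. Start the Gibbs sampler at the data and reweight its output as in \citet{alr}. Then the posterior distribution is recovered, to any accuracy in total variation, with a number of sweeps that does not depend on the size of the window. This holds in every dimension, in every stationary phase and for almost every value of the parameter. No uniqueness, monotonicity or decay of correlations is assumed. A similar result holds for the double Metropolis--Hastings algorithm. Under the same conditions we prove local asymptotic normality, asymptotic normality of the maximum likelihood estimator and a Bernstein--von Mises theorem.
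\end{abstract}

\section{Introduction}\label{intro}

Models for images and point patterns are often specified through an energy, and their likelihood then contains a factor that cannot be evaluated. Suppose that the data $x_0$ have density $e^{\theta\cdot S(x)}/Z(\theta)$ and that $\theta$ has prior density $\mu$. The posterior density is
\begin{equation}\label{post}
\pi(\theta)\propto \mu(\theta)\,\frac{e^{\theta\cdot S(x_0)}}{Z(\theta)},
\end{equation}
where $Z(\theta)$ is an integral over all configurations of a large number $N$ of sites.

Most methods for (\ref{post}) simulate from the model. The algorithms of \citet{moller} and \citet{murray} need exact draws, which are seldom available. \citet{alr} removed this requirement. Extending the idea of \citet{geyer}, they estimate the whole function $Z$ by reweighting one chain that is run at a set of parameter values, called particles. They prove a strong law of large numbers for a fixed data set, and they leave open how the method scales with the dimension and with the size of the problem. Later methods that avoid exact draws include those of \citet{lyne}, \citet{aex} and \citet{ccb}. See \citet{haran} for a recent survey.

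A widely used alternative is the double Metropolis--Hastings algorithm of \citet{liang}. Like contrastive divergence \citep{hinton}, it replaces each exact draw by a few sweeps of a sampler started at the data. The known justifications assume that this sampler forgets its starting point. \citet{everitt} and \citet{alquier} assume uniform ergodicity, and \citet{glaser} assume a restricted spectral gap. Bounds for importance sampling estimates of $Z$, such as those of \citet{hofstadler}, need control of the weights instead. For large $N$ these are serious restrictions. Mixing times at low temperature can be exponential in a power of $N$. For spin glasses or dense point processes, little is known about them.

We answer the question of size for stationary Gibbs fields of finite range, with no assumption on mixing. Use the estimator of \citet{alr} with one particle, placed at the pseudo-likelihood estimate, and run $T$ sweeps of the Gibbs sampler from the data. Let $\pi_{n,T}$ be the resulting approximation of the posterior $\pi_n$ for a window of side $n$. We prove that, for almost every true parameter,
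\[
\lim_{T\to\infty}\ \sup_{n\geq 1}\ \E\norm{\pi_{n,T}-\pi_n}_{TV}=0 .
\]
Any fixed accuracy therefore costs $O(N)$ single-site updates, the same order as reading the data. This remains true in models where the sampler needs $\exp(N^{c})$ sweeps to mix. The only parameters that we exclude are those at which the pressure has unbounded second difference quotients. The likelihood is the usual one for a window of a larger field, namely the law of the interior given the border.

The proof also gives the first-order theory of this likelihood. It is known that consistency of the maximum likelihood estimator needs no mixing \citep{comets,dl}, and that the same is true of the asymptotic normality of the pseudo-likelihood estimator \citep{jk,cj}. The latter estimator is inefficient in general, so it does not locate the posterior precisely enough. To our knowledge, the existing proofs of asymptotic normality for the likelihood itself use weak dependence or special features of the model; see \citet{mase}, \citet{jensen} and \citet{guyon}. We obtain it for almost every parameter of every model in our class.

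The argument is as follows. Conditional variances and conditional cumulant generating functions of $S$ are superadditive over separated blocks, with no boundary error. The pressure therefore bounds them in every finite window, even at the scale $N^{-1/2}$. It follows that the normalized statistic is almost independent of the spins on a sparse grid of corridors. On the other hand, every slow mode of the Gibbs sampler is almost a function of those spins. So the slow modes, however slow, are not seen by the statistic.

Several ingredients have earlier sources. The conditional independence of separated blocks is the coding idea of \citet{besag74}. \citet{newman} proved a central limit theorem for positively associated fields by comparing the total variance with the variances of blocks. Localization to blocks is also how time averages are treated in the Boltzmann--Gibbs principle, which goes back to \citet{brox}. The rounding of a pilot estimator is a device of Le Cam.

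Section \ref{method} describes the model and the algorithms. The theorems are stated in Section \ref{theory} and applied in Section \ref{examples}. Section \ref{conclusion} lists what remains open, and Section \ref{proofs} contains the proofs.

\section{Sampling from the posterior distribution with short runs}\label{method}

Spins take values in a standard Borel space with a reference probability $\lambda$ and a distinguished element $o$. A configuration consists of spins $x=(x(i))_{i\in\Z^D}$ and covariates $w=(w(i))_{i\in\Z^D}$. The covariates also take values in a standard Borel space. They have a fixed stationary ergodic law $\nu$, and they may be absent. Distances on $\Z^D$ are in the supremum norm, and $\tau_i$ is the shift by $i$.

Let $s(x,w)\in\Real^q$ be a measurable function of the coordinates in $\{0,\ldots,R\}^D$. For a finite set $B$, let $x^B$ be $x$ with its spins in $B$ replaced by $o$, and put
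\[
S_B(x)=\sum_{i\in\Z^D}\left[s(\tau_ix,\tau_iw)-s(\tau_ix^B,\tau_iw)\right].
\]
The sum has finitely many nonzero terms. For $\theta$ in an open convex set $\Theta\subset\Real^q$ and a cube $B$, define
\begin{equation}\label{spec}
p_{\theta,B}(dx_B)=\frac{e^{\theta\cdot S_B(x)}}{Z_B(\theta;x,w)}\,\lambda^{B}(dx_B),
\qquad Z_B(\theta;x,w)=\int e^{\theta\cdot S_B(x)}\lambda^B(dx_B).
\end{equation}
This law depends on the covariates and on the outside spins within distance $R$ of $B$. Single sites count as cubes. Let $\F_B$ be the $\sigma$-algebra generated by $w$ and the spins outside $B$. An \emph{ergodic Gibbs measure} at $\ts$ is a stationary ergodic law $\PP$ of $(x,w)$ such that $w$ has law $\nu$ and, for every cube $B$, the law of $x_B$ given $\F_B$ is $p_{\ts,B}$. There may be many such measures.

We observe a draw from $\PP$ on $\Lambda_n=\{1,\ldots,n\}^D$ and on its border of width $R$. Write $x_0$ for the spins in $\Lambda_n$, and put $N=n^D$, $S=S_{\Lambda_n}$ and $Z_n(\theta)=Z_{\Lambda_n}(\theta;x,w)$. The log-likelihood and the posterior density are
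\[
\ell_n(\theta)=\theta\cdot S(x_0)-\log Z_n(\theta),\qquad \pi_n(\theta)\propto\mu(\theta)e^{\ell_n(\theta)} .
\]
One update of the Gibbs sampler picks $i\in\Lambda_n$ uniformly and redraws $x(i)$ from $p_{\theta,\{i\}}$. The border is held at its observed value. A \emph{sweep} consists of $N$ updates, and $P_\theta$ denotes its transition kernel.

\begin{algo}\label{algo1} Let $T\geq1$ be an integer.
\begin{description}
\item[1.] Compute a particle $\theta^{(1)}$ as in Section \ref{particle}.
\item[2.] Set $X_0=x_0$. For $k=1,\ldots,T$, draw $X_k$ from $P_{\theta^{(1)}}(X_{k-1},\cdot)$.
\item[3.] Return the density $\pi_{n,T}(\theta)\propto\mu(\theta)e^{\theta\cdot S(x_0)}/Z_{n,T}(\theta)$, where
\[
Z_{n,T}(\theta)=\frac1T\sum_{k=1}^T e^{(\theta-\theta^{(1)})\cdot S(X_k)} .
\]
\end{description}
\end{algo}

\begin{remark}
\begin{enumerate}
\item $Z_{n,T}$ is the estimator of \citet{alr} with one particle, which is also that of \citet{geyer}. What is new here is the guarantee. Its proof relies on the choice $X_0=x_0$.
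\item Only the $T$ vectors $S(X_k)$ are stored. The unnormalized density in Step 3 can be evaluated in $O(Tq)$ operations, whatever the value of $N$.
\end{enumerate}
\end{remark}

\subsection{Choosing the particle}\label{particle}
We maximize over $\Theta$ the log pseudo-likelihood of \citet{besag75},
\[
\sum_{i\in\Lambda_n}\left[\theta\cdot S_{\{i\}}(x)-\log Z_{\{i\}}(\theta;x,w)\right],
\]
and round the maximizer to a nearest point of $N^{-1/2}\Z^q$. If this does not produce a point of $\Theta$, we use a fixed default point. Any other $\sqrt N$-consistent estimator could be rounded and used in the same way.

\subsection{The double Metropolis--Hastings algorithm}
We also analyze the algorithm of \citet{liang}, with a Gaussian random walk proposal.

\begin{algo}\label{algo2} Fix integers $m,t\geq 1$ and a positive definite matrix $\Sigma$. Start at $\theta=\theta^{(1)}$ and repeat the following steps $m$ times.
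\begin{description}
\item[1.] Draw $\theta'$ from $\Nor(\theta,\Sigma/N)$. If $\mu(\theta')=0$, skip Steps 2 and 3.
\item[2.] Draw $X'$ from $P_{\theta'}^t(x_0,\cdot)$.
\item[3.] Replace $\theta$ by $\theta'$ with probability
$\min\left\{1,\frac{\mu(\theta')}{\mu(\theta)}e^{(\theta'-\theta)\cdot(S(x_0)-S(X'))}\right\}$.
\end{description}
\end{algo}
We write $\pi_n^{m,t}$ for the law of the final value given the data.

\section{Convergence analysis}\label{theory}

The first two assumptions are local. Both hold with $\Theta=\Real^q$ whenever $s$ is bounded, whatever the strength and the sign of the interactions.

\medskip
\noindent\textbf{(A1)}: \textit{For each compact $K\subset\Theta$ there is $C<\infty$ such that, for all $\theta\in K$ and all $n,x,x',w$,
\[
|\log Z_{\Lambda_n}(\theta;x,w)|\leq Cn^D,\qquad
|\log Z_{\Lambda_n}(\theta;x,w)-\log Z_{\Lambda_n}(\theta;x',w)|\leq Cn^{D-1}.
\]}

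\noindent\textbf{(A2)}: \textit{For each compact $K\subset\Theta$ there are $\eps>0$ and a probability $\lambda_0$ such that $p_{\theta,\{0\}}\geq\eps\lambda_0$ for all $\theta\in K$ and all $x,w$.}

\medskip
The next assumption says that the parameter is identifiable. The last one concerns the prior.

\medskip
\noindent\textbf{(A3)}: \textit{There is no $a\neq0$ for which $a\cdot S_{\{0\}}$ is $\lambda^{\Z^D}\otimes\nu$-almost surely equal to an $\F_{\{0\}}$-measurable function.}

\medskip
\noindent\textbf{(A4)}: \textit{The density $\mu$ is bounded and vanishes outside a compact subset of $\Theta$. It is positive and continuous at $\ts$.}

\medskip
Let $\mathbf o$ be the configuration with all spins equal to $o$. The \emph{pressure} is
\[
\Phi(\theta)=\limsup_{n\to\infty}\ n^{-D}\int\log Z_{\Lambda_n}(\theta;\mathbf o,w)\,\nu(dw).
\]
It is finite and convex on $\Theta$, and it does not depend on a choice of Gibbs measure. We call $\theta$ \emph{regular} if, for each coordinate vector $e_j$ of $\Real^q$,
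\begin{equation}\label{regular}
\limsup_{\delta\to0}\ \frac{\Phi(\theta+\delta e_j)+\Phi(\theta-\delta e_j)-2\Phi(\theta)}{\delta^2}<\infty .
\end{equation}
A convex function of one variable has a second-order expansion at almost every point. By Fubini's theorem, \emph{Lebesgue-almost every $\theta\in\Theta$ is regular}.

In the three theorems below we assume (A1)--(A4), that $\ts$ is regular, and that the data come from an arbitrary ergodic Gibbs measure at $\ts$. Expectations are over the data and the randomness of the algorithm.

\begin{theorem}\label{thm1}
The output of Algorithm \ref{algo1} satisfies
\[
\lim_{T\to\infty}\ \sup_{n\geq1}\ \E\norm{\pi_{n,T}-\pi_n}_{TV}=0 .
\]
\end{theorem}
\begin{proof}See Section \ref{proof1}.\end{proof}

\begin{theorem}\label{thm2}
The output of Algorithm \ref{algo2} satisfies
\[
\lim_{m\to\infty}\ \limsup_{t,n\to\infty}\ \E\norm{\pi_n^{m,t}-\pi_n}_{TV}=0,
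\]
with no condition on the relative growth of $t$ and $n$.
\end{theorem}
\begin{proof}See Section \ref{proof2}.\end{proof}

\begin{theorem}\label{thm3}
Put $\Delta_n=N^{-1/2}\nabla\ell_n(\ts)$. There is a nonrandom positive definite matrix $I$ such that $-N^{-1}\nabla^2\ell_n(\ts)\to I$ in $L^1$ and $\Delta_n\to\N(0,I)$ in law. Moreover, the following limits hold in probability.
\begin{enumerate}
\item For every $M<\infty$,
\[
\sup_{|h|\leq M}\left|\ell_n(\ts+h/\sqrt N)-\ell_n(\ts)-h\cdot\Delta_n+\tfrac12h^\top Ih\right|\to0 .
\]
\item A maximizer $\hat\theta_n$ of $\ell_n$ exists with probability tending to one, and $\sqrt N(\hat\theta_n-\ts)-I^{-1}\Delta_n\to0$.
\item $\norm{\pi_n-\Nor\left(\ts+I^{-1}\Delta_n/\sqrt N,\ I^{-1}/N\right)}_{TV}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{proof3}.\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorems \ref{thm1} and \ref{thm2} pass to mixtures of data distributions, by Fatou's lemma and dominated convergence. Without covariates, every stationary Gibbs measure is a mixture of ergodic ones \citep[Chapter 14]{georgii}, so all of them are covered.
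\item Suppose that $\ts$ is itself drawn from a bounded, compactly supported and almost everywhere continuous prior. Then it is almost surely regular, and (A4) holds. So the regularity assumption disappears when the error is averaged over the prior.
\item Consider the local experiments in which the law of the border is held fixed. By Part 1 of Theorem \ref{thm3} and the convolution theorem \citep[Chapter 8]{vdv}, $I^{-1}$ is the smallest asymptotic covariance of a regular estimator. Our proof shows that the maximizer of $\theta\cdot S(x_0)-\log Z_{n,T_n}(\theta)$ attains it whenever $T_n\to\infty$, however slowly.
\end{enumerate}
\end{remark}

\section{Examples}\label{examples}

\subsection{Ising and Potts models}
Let $u_1,\ldots,u_D$ be the unit vectors of $\Z^D$. The Ising model has spins $\pm1$ and $s=\sum_jx(0)x(u_j)$. The Potts model has $s=\sum_j\mathbf 1\{x(0)=x(u_j)\}$. These statistics are bounded and satisfy (A3). The theorems therefore hold at almost every temperature, in every dimension and for any number of colors. For the planar Ising model, Onsager's formula shows that $\Phi$ is analytic except at $\pm\frac12\log(1+\sqrt2)$, so all other parameters are regular. One may also add external fields, competing interactions or many-body terms.

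\subsection{Covariates and slowly mixing models}
Bounded covariates give autologistic regression. They also give the Edwards--Anderson spin glass, with
\[
s=\sum_{j=1}^Dw_j(0)\,x(0)x(u_j)
\]
and independent couplings $w_j(i)=\pm1$. The structure of its Gibbs measures at low temperature is unknown, but the theorems apply to each ergodic one at almost every temperature.

Here is a model of the same form in which the sampler is provably slow. Take $D=2$ and couplings in $\{0,1\}$. Cut the lattice along vertical and horizontal lines placed by two independent stationary renewal processes, whose gaps equal $2^j$ with probability proportional to $4^{-j}$, $j\geq0$. Couplings across a cut are $0$ and the others are $1$. With probability tending to one, $\Lambda_n$ contains an isolated square of side at least $n^{1/3}/2$. For large $\theta$, the Glauber dynamics on a square of side $l$ with free boundary has spectral gap at most $e^{-cl}$ \citep{thomas}. Thus $P_\theta$ needs at least $\exp(c'n^{1/3})$ sweeps to mix. For almost every such $\theta$, a bounded number of sweeps still gives the posterior to any fixed accuracy.

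\subsection{The Strauss process}
Divide $\Real^D$ into unit cells and let $x(i)$ be the point pattern in cell $i$. Let $\lambda$ be the unit-rate Poisson law and $o$ the empty pattern. For an interaction radius $\rho>0$, take $R=\lceil\rho\rceil$. The two components of $S_B$ are the number of points in $B$ and the number of pairs within distance $\rho$ that have a point in $B$. The parameter set is $\Theta=\Real\times(-\infty,0)$.

Put $z=e^{\theta_1}$. Keeping only the empty pattern, or dropping the interaction, gives $e^{-|B|}\leq Z_B\leq e^{(z-1)|B|}$. Let $\Lambda'$ be the set of cells of $\Lambda_n$ at distance more than $R$ from its complement, and let $b=|\Lambda_n\setminus\Lambda'|$. The same two bounds, applied to the cells of $\Lambda_n\setminus\Lambda'$, give
\[
e^{-b}Z_{\Lambda'}(\theta;\mathbf o)\leq Z_{\Lambda_n}(\theta;x)\leq e^{(z-1)b}Z_{\Lambda'}(\theta;\mathbf o).
\]
This proves (A1). A cell is empty with conditional probability at least $e^{-z}$, which gives (A2). Patterns with zero, one and two points give (A3). The theorems therefore hold for almost every intensity and interaction strength, with no restriction to sparse patterns.

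\section{Conclusion}\label{conclusion}
For stationary Gibbs fields of finite range, the posterior distribution can be computed with a linear number of updates, whether or not the sampler mixes. Several questions are not settled here.

We give no rate. The number of sweeps depends on the accuracy, the model and the Gibbs measure, and the number of parameters is fixed. We make no claim at parameters that fail (\ref{regular}).

The proof uses the fact that the border is drawn from a stationary Gibbs measure. It does not cover a lattice with free boundary, as in the experiments of \citet{alr}. It also needs the field itself as a starting point, so hidden fields are not covered. Neither are network models.

\section{Proofs}\label{proofs}

A sequence $Y_n$ is called tight if $\lim_{L\to\infty}\limsup_n\PP(|Y_n|>L)=0$. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\norm{\cdot}$ is the operator norm. We fix $\delta_0>0$ and $\kappa<\infty$ such that the closed ball $K$ of radius $\delta_0$ around $\ts$ lies in $\Theta$, and the quotients in (\ref{regular}) at $\ts$ are at most $\kappa$ for $0<|\delta|\leq\delta_0$.

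\subsection{Two elementary facts}

\begin{lemma}\label{lemU}
Let $m_n$ be random probability measures on $\Real^q$ that converge weakly, in probability, to a Gaussian law $\gamma$. Suppose that $\int e^{u\cdot z}m_n(dz)$ is tight for every $u$. If $f$ is bounded and continuous and $u_n\to u$, then $\int f(z)e^{u_n\cdot z}m_n(dz)\to\int f(z)e^{u\cdot z}\gamma(dz)$ in probability.
\end{lemma}
\begin{proof}
Take $c=1+\sup_n|u_n|$. The function $e^{c|z|}$ is bounded by a finite sum of functions $e^{v\cdot z}$, so its integral against $m_n$ is tight. The region $|z|>L$ therefore contributes at most $e^{-L}$ times a tight variable. After multiplication by a continuous cutoff with compact support, the integrands converge uniformly, and weak convergence applies.
\end{proof}

\begin{lemma}\label{lemC}
Let $J$ be positive definite and let $Y_n$ be tight. Let $\chi_n:\Real^q\to(-\infty,\infty]$ be random convex functions with $\chi_n(g)\to\frac12g^\top Jg$ in probability for each $g$. Put $H_n(g)=g\cdot Y_n-\chi_n(g)$. Then the following hold in probability.
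\begin{enumerate}
\item The convergence of $\chi_n$ is uniform on compact sets.
\item $H_n$ has a maximizer with probability tending to one, and the distance from any maximizer to $J^{-1}Y_n$ tends to $0$.
\item The total variation distance between $\Nor(J^{-1}Y_n,J^{-1})$ and the density proportional to $\mu(\ts+g/\sqrt N)e^{H_n(g)}$ tends to $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability tending to one, $\chi_n$ is finite at the vertices of a given cube, and hence on the cube. Part 1 is then the convexity lemma \citep{pollard}: for random convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets.

By tightness we may work on the event $|Y_n|\leq M$. Choose $\rho$ so that $M|g|-\frac12g^\top Jg\leq-4$ when $|g|=\rho$. Outside an event of vanishing probability, $H_n(0)\geq-1$ and $H_n\leq-3$ on this sphere. Concavity then gives $H_n(g)\leq-1-2|g|/\rho$ for $|g|\geq\rho$. So the maximum is attained in the ball of radius $\rho$. There $H_n$ is uniformly close to the strongly concave function $g\cdot Y_n-\frac12g^\top Jg$, which proves Part 2.

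The same tail bound, Part 1 and (A4) give
\[
\int\left|\mu(\ts+g/\sqrt N)e^{H_n(g)}-\mu(\ts)e^{g\cdot Y_n-\frac12g^\top Jg}\right|dg\to0
\]
in probability. The integral of the second term is bounded below by a positive constant, and Part 3 follows.
\end{proof}

\subsection{The pressure controls every finite window}

For a cube $B$ and $\delta\in\Real^q$, define
\[
\xi_B=S_B-\E[S_B|\F_B],\qquad C_B=\E[\xi_B\xi_B^\top|\F_B],\qquad
\Psi_B(\delta)=\log\E[e^{\delta\cdot\xi_B}|\F_B],
\]
with the conditional expectations computed from (\ref{spec}). The function $\Psi_B$ is convex and nonnegative, and for $|\delta|\leq\delta_0$,
\begin{equation}\label{psiZ}
\Psi_B(\delta)=\log Z_B(\ts+\delta)-\log Z_B(\ts)-\delta\cdot\E[S_B|\F_B].
\end{equation}
By (A1), $\E[e^{\delta\cdot S_B}|\F_B]\leq e^{2C|B|}$ for $|\delta|\leq\delta_0$. So each conditional moment of $S_B$ is bounded by a constant that depends on $B$ only through its side $r$. In particular, $\E[|\xi_B|^3|\F_B]\leq M_3(r)$ for a finite constant $M_3(r)$.

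Let $B_1,\ldots,B_k$ be cubes inside a cube $\Lambda$, at mutual distances greater than $R$. Let $\G$ be generated by $w$ and the spins outside $\bigcup_jB_j$, so that $\F_\Lambda\subset\G$. No translate of $\{0,\ldots,R\}^D$ meets two of the blocks. Hence $S_{B_j}$ does not depend on the spins in the other blocks, and $S_\Lambda-\sum_jS_{B_j}$ is $\G$-measurable.

It follows that under $p_{\theta,\Lambda}$, for any $\theta$, the blocks are independent given $\G$, with laws $p_{\theta,B_j}$. It also follows that $C_{B_j}$ and $\Psi_{B_j}$ are $\G$-measurable, and that
\begin{equation}\label{decomp}
\xi_\Lambda=\sum_j\xi_{B_j}+\eta,\qquad \eta=\E[\xi_\Lambda|\G].
\end{equation}
The terms in (\ref{decomp}) are orthogonal given $\F_\Lambda$. Therefore
\begin{equation}\label{supervar}
C_\Lambda=\sum_j\E[C_{B_j}|\F_\Lambda]+\E[\eta\eta^\top|\F_\Lambda].
\end{equation}
Conditioning first on $\G$, and then using Jensen's inequality and $\E[\eta|\F_\Lambda]=0$, we also get
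\begin{equation}\label{superexp}
\Psi_\Lambda(\delta)=\log\E\Big[e^{\delta\cdot\eta+\sum_j\Psi_{B_j}(\delta)}\Big|\F_\Lambda\Big]\geq\sum_j\E[\Psi_{B_j}(\delta)|\F_\Lambda].
\end{equation}

\begin{lemma}\label{lemKey}
For every $n\geq1$ and $|\delta|\leq\delta_0$,
\[
\E\left[\Psi_{\Lambda_n}(\delta)+\Psi_{\Lambda_n}(-\delta)\right]\leq(n+R)^D\left[\Phi(\ts+\delta)+\Phi(\ts-\delta)-2\Phi(\ts)\right].
\]
\end{lemma}
\begin{proof}
Put $a_l(\theta)=\E\log Z_{\Lambda_l}(\theta;x,w)$. By the second bound in (A1), $\limsup_ll^{-D}a_l(\theta)=\Phi(\theta)$. The cube $\Lambda_l$ contains $\lfloor l/(n+R)\rfloor^D$ cubes of side $n$ at mutual distances greater than $R$. By (\ref{superexp}), stationarity and (\ref{psiZ}),
\[
\left\lfloor\frac{l}{n+R}\right\rfloor^D\E\left[\Psi_{\Lambda_n}(\delta)+\Psi_{\Lambda_n}(-\delta)\right]\leq a_l(\ts+\delta)+a_l(\ts-\delta)-2a_l(\ts).
\]
Divide by $l^D$, and let $l\to\infty$ along a sequence on which $l^{-D}a_l(\ts)\to\Phi(\ts)$.
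\end{proof}

This inequality has no additive boundary term, so it is useful even when $\delta$ is of order $N^{-1/2}$. Write
\[
\F_n=\F_{\Lambda_n},\qquad V_n=C_{\Lambda_n}/N,\qquad\psi_n(h)=\Psi_{\Lambda_n}(h/\sqrt N).
\]
Then $\Delta_n=\xi_{\Lambda_n}/\sqrt N$, $V_n=-N^{-1}\nabla^2\ell_n(\ts)$ and
\begin{equation}\label{llr}
\ell_n(\ts+h/\sqrt N)-\ell_n(\ts)=h\cdot\Delta_n-\psi_n(h).
\end{equation}
Apply Lemma \ref{lemKey} with $\delta=ae_j$, divide by $a^2$ and let $a\to0$. Fatou's lemma gives
\begin{equation}\label{Vbound}
\tr\E V_n\leq q\kappa(1+R/n)^D .
\end{equation}
By convexity, $0\leq\psi_n(h)\leq q^{-1}\sum_j\psi_n(qh_je_j)$. So for fixed $h$ and all large $n$, Lemma \ref{lemKey} also gives
\begin{equation}\label{psibound}
\E\psi_n(h)\leq q\kappa|h|^2(1+R/n)^D .
\end{equation}

\subsection{Convergence of the information}

\begin{lemma}\label{lemI}
The matrix $\E C_{\{0\}}$ is positive definite, and there is a nonrandom positive definite matrix $I$ such that $\E\norm{V_n-I}\to0$.
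\end{lemma}
\begin{proof}
Suppose that $a^\top(\E C_{\{0\}})a=0$. Then $a\cdot\xi_{\{0\}}=0$ almost surely under $\PP$. This identity involves only $w$ and the spins in $B=\{-R,\ldots,R\}^D$. The density in (\ref{spec}) is positive, so their joint law is equivalent to $\nu\otimes\lambda^B$. By (A3), $a=0$.

Fix $r$ and put $I_r=(r+R)^{-D}\E C_{\Lambda_r}$. Sort the cubes of side $r$ in $\Lambda_n$ into $(r+R)^D$ classes, by the position of their corner modulo $r+R$. The cubes in one class are at mutual distances greater than $R$. Averaging (\ref{supervar}) over the classes gives
\begin{equation}\label{avg}
V_n\succeq\E[U_{n,r}|\F_n],\qquad U_{n,r}=\frac1{N(r+R)^D}\sum_{B}C_B ,
\end{equation}
where the sum is over all cubes of side $r$ in $\Lambda_n$. By the ergodic theorem, $U_{n,r}\to I_r$ in $L^1$ as $n\to\infty$.

The sequence $\E V_n$ is bounded, by (\ref{Vbound}). By (\ref{avg}), each of its limit points $I$ satisfies $I\succeq I_r$ for all $r$. Since $I_r-\E V_r\to0$, we get $I\succeq I'$ for every other limit point $I'$. By symmetry the limit point is unique. Thus $\E V_n\to I$ and $I_r\to I$. The matrix $I$ is positive definite because $I\succeq I_1$.

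Finally, the norm of a positive semidefinite matrix is at most its trace. So (\ref{avg}) gives
\[
\E\norm{V_n-I}\leq\tr(\E V_n-\E U_{n,r})+\E\norm{U_{n,r}-I_r}+\norm{I_r-I}.
\]
The upper limit of the right side as $n\to\infty$ is at most $2\tr(I-I_r)$, which tends to $0$ as $r\to\infty$.
\end{proof}

\subsection{Independence from a sparse grid and proof of Theorem \ref{thm3}}\label{proof3}

Place $k=\lfloor n/(r+R)\rfloor^D$ cubes $B_1,\ldots,B_k$ of side $r$ in $\Lambda_n$, with period $r+R$. Let $\G_{n,r}$ be the corresponding $\sigma$-algebra $\G$. We call a sequence $r_n$ \emph{slow} if $r_n\to\infty$, $r_n/n\to0$ and $M_3(r_n)/\sqrt N\to0$. Put $\gamma_h=\Nor(Ih,I)$.

\begin{lemma}\label{lemG}
If $r_n$ is slow, the conditional law of $\Delta_n$ given $\G_{n,r_n}$ converges weakly to $\gamma_0$, in probability.
\end{lemma}
\begin{proof}
Write $\G=\G_{n,r_n}$, $W_n=N^{-1}\sum_jC_{B_j}$ and $\beta_n=kr_n^D/N$. Then $\beta_n\leq1$ and $\beta_n\to1$. By (\ref{supervar}), stationarity and Lemma \ref{lemI},
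\begin{align*}
N^{-1}\E|\eta|^2&=\tr(\E V_n-\beta_n\E V_{r_n})\to0,\\
\E\norm{W_n-I}&\leq\beta_n\E\norm{V_{r_n}-I}+(1-\beta_n)\norm I\to0 .
\end{align*}
Fix $u\in\Real^q$. Given $\G$, the variable $u\cdot\xi_{B_j}$ has the same first two moments as $\Nor(0,u^\top C_{B_j}u)$. Both laws have third absolute moment at most $2|u|^3M_3(r_n)$. Taylor's formula gives
\[
\left|\E\big[e^{\mathrm iu\cdot\xi_{B_j}/\sqrt N}\big|\G\big]-e^{-u^\top C_{B_j}u/(2N)}\right|\leq|u|^3M_3(r_n)N^{-3/2}.
\]
We now use (\ref{decomp}), the conditional independence of the blocks and $k\leq N$. This gives
\[
\left|\E\big[e^{\mathrm iu\cdot\Delta_n}\big|\G\big]-e^{\mathrm iu\cdot\eta/\sqrt N}e^{-u^\top W_nu/2}\right|\leq|u|^3M_3(r_n)N^{-1/2}.
\]
So the conditional characteristic function tends to $e^{-u^\top Iu/2}$ in probability, for each $u$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this convergence holds for almost every $u$. L\'evy's continuity theorem completes the proof.
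\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The convergence of the Hessian is Lemma \ref{lemI}. Since $\F_n\subset\G_{n,r_n}$, Lemma \ref{lemG} shows that the law of $\Delta_n$ given $\F_n$ converges weakly to $\gamma_0$ in probability. In particular, $\Delta_n\to\Nor(0,I)$ in law. By (\ref{psibound}), $\E[e^{u\cdot\Delta_n}|\F_n]=e^{\psi_n(u)}$ is tight for every $u$. Lemma \ref{lemU} then gives
\begin{equation}\label{psilimit}
\psi_n(h)\to\tfrac12h^\top Ih\quad\mbox{in probability, for every }h.
\end{equation}
Parts 1--3 follow from (\ref{llr}) and Lemma \ref{lemC}.
\end{proof}

Let $h_n\to h$ be a deterministic sequence and put $\theta_n=\ts+h_n/\sqrt N$. For large $n$, let $\PP_n'$ have density $e^{h_n\cdot\Delta_n-\psi_n(h_n)}$ with respect to $\PP$. The two measures agree on $\F_n$. Under $\PP_n'$, the law of $x_0$ given $\F_n$ is $p_{\theta_n,\Lambda_n}$.

By Theorem \ref{thm3}, the logarithm of this density converges in law under $\PP$ to $\Nor(-\sigma^2/2,\sigma^2)$, with $\sigma^2=h^\top Ih$. By Le Cam's first lemma \citep[Lemma 6.4]{vdv}, $\PP_n'$ and $\PP$ are mutually contiguous. That is, a sequence of events has vanishing probability under one if and only if it does under the other. This remains true when both are extended by running the same Markov chain from $x_0$, since the density does not change.

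\begin{lemma}\label{lemTilt}
If $r_n$ is slow and $f$ is bounded and continuous, then $\E_n'[f(\Delta_n)|\G_{n,r_n}]\to\gamma_h(f)$ in $L^2(\PP_n')$.
\end{lemma}
\begin{proof}
Write $\G=\G_{n,r_n}$. Since $\psi_n(h_n)$ is $\G$-measurable,
\[
\E_n'[f(\Delta_n)|\G]=\frac{\E[f(\Delta_n)e^{h_n\cdot\Delta_n}|\G]}{\E[e^{h_n\cdot\Delta_n}|\G]} .
\]
For each $u$, the variable $\E[e^{u\cdot\Delta_n}|\G]$ has conditional mean $e^{\psi_n(u)}$ given $\F_n$. It is therefore tight, by the conditional Markov inequality. Lemmas \ref{lemG} and \ref{lemU} show that the ratio tends to $\gamma_h(f)$ in $\PP$-probability. By contiguity it does so in $\PP_n'$-probability, and it is bounded.
\end{proof}

\subsection{The slow modes of the Gibbs sampler}

\begin{lemma}\label{lemDyn}
For each $r$ there is $c(r)<\infty$ with the following property. For all $n$, all $\theta\in K$, all covariates and borders, all integers $t\geq1$ and all $F\in L^2(p_{\theta,\Lambda_n})$,
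\[
\norm{P_\theta^tF}\leq\norm{\Pi F}+\sqrt{c(r)/t}\,\norm F .
\]
Here the norms are those of $L^2(p_{\theta,\Lambda_n})$, and $\Pi$ is the conditional expectation given $\G_{n,r}$ under $p_{\theta,\Lambda_n}$.
\end{lemma}
\begin{proof}
Let $\Pi_i$ be the kernel that redraws the spin at $i$. It is an orthogonal projection.

First fix the spins outside a cube $B$ of side $r$, and work in $L^2(p_{\theta,B})$. Put $b=r^D$ and $Q=b^{-1}\sum_{i\in B}\Pi_i$. With probability $b^{-b}$, the first $b$ steps of $Q$ visit all the sites in a prescribed order. By (A2), $Q^b(x,\cdot)\geq\alpha\lambda_0^B$ for all $x$, with $\alpha=(\eps/b)^b$. So for every bounded $G$ with mean zero, $\norm{Q^{bl}G}=O((1-\alpha)^l)$ as $l\to\infty$. Such functions are dense among those with mean zero, and $Q$ is self-adjoint and positive semidefinite. Hence the spectrum of $Q^b$ on functions with mean zero lies in $[0,1-\alpha]$. Since $1-y^b\leq b(1-y)$ on $[0,1]$, every $G\in L^2(p_{\theta,B})$ satisfies
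\[
\alpha\operatorname{Var}(G)\leq b\langle G,(1-Q)G\rangle=\sum_{i\in B}\norm{G-\Pi_iG}^2 .
\]
We take $c(r)=1/\alpha$.

Now return to $L^2(p_{\theta,\Lambda_n})$, and put $A=\sum_{i\in\Lambda_n}(1-\Pi_i)$. The blocks are independent given $\G_{n,r}$. The Efron--Stein inequality and the bound for one block give
\begin{equation}\label{es}
\norm{G-\Pi G}^2\leq c(r)\langle G,AG\rangle .
\end{equation}
The spectrum of $A$ lies in $[0,N]$, and $P_\theta=(1-A/N)^N$. So if $\norm G=1$,
\[
\langle P_\theta^tG,AP_\theta^tG\rangle\leq\sup_{a\geq0}ae^{-2ta}\leq1/t .
\]
Applying (\ref{es}) to $P_\theta^tG$, we get
\[
\langle P_\theta^t(F-\Pi F),G\rangle=\langle F,P_\theta^tG-\Pi P_\theta^tG\rangle\leq\sqrt{c(r)/t}\,\norm F .
\]
Take the supremum over $G$, and use $\norm{P_\theta^t\Pi F}\leq\norm{\Pi F}$.
\end{proof}

For a configuration $x'$ on $\Lambda_n$, put $\Delta_n(x')=N^{-1/2}(S(x')-\E[S|\F_n])$. Thus $\Delta_n=\Delta_n(x_0)$.

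\begin{lemma}\label{lemForget}
Let $h_n\to h$ and $t_n\to\infty$. Let $f$ be bounded and continuous, and put $F_n(x')=f(\Delta_n(x'))-\gamma_h(f)$. Then $P_{\theta_n}^{t_n}F_n(x_0)\to0$ in $L^2(\PP_n')$ and in $\PP$-probability.
\end{lemma}
\begin{proof}
Choose a slow sequence $r_n$ that also satisfies $c(r_n)/t_n\to0$. Apply Lemma \ref{lemDyn} given $\F_n$, square, and take expectations. This gives
\[
\E_n'\left(P_{\theta_n}^{t_n}F_n(x_0)\right)^2\leq2\,\E_n'\left(\E_n'[F_n(x_0)|\G_{n,r_n}]\right)^2+8\norm f_\infty^2\frac{c(r_n)}{t_n} .
\]
The right side tends to $0$ by Lemma \ref{lemTilt}. The second assertion follows by contiguity.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{proof1}

\emph{Step 1: the particle.} We show that $\tilde h_n=\sqrt N(\theta^{(1)}-\ts)$ is tight. This is standard, and we include the argument to cover our assumptions. The log pseudo-likelihood at $\ts+g/\sqrt N$, minus its value at $\ts$, equals
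\[
g\cdot N^{-1/2}\sum_{i\in\Lambda_n}\xi_{\{i\}}-\sum_{i\in\Lambda_n}\Psi_{\{i\}}(g/\sqrt N).
\]
If $i$ and $j$ are at distance greater than $R$, then $\xi_{\{j\}}$ is $\F_{\{i\}}$-measurable, and so it is orthogonal to $\xi_{\{i\}}$. Hence $N^{-1/2}\sum_i\xi_{\{i\}}$ is bounded in $L^2$.

The third derivatives of $\Psi_{\{i\}}$ are uniformly bounded near $0$, by (A1). So the second sum equals $(2N)^{-1}\sum_ig^\top C_{\{i\}}g+O(N^{-1/2})$. By the ergodic theorem, it tends to $\frac12g^\top(\E C_{\{0\}})g$ in probability. Lemma \ref{lemI} and Part 2 of Lemma \ref{lemC} show that the maximizer in $g$ is tight. Rounding moves it by at most $\sqrt q$.

\medskip
\emph{Step 2: a deterministic particle.} Let $T_n\to\infty$ and $h_n\to h$. Run the chain $X_k$ from $x_0$ with kernel $P_{\theta_n}$, and let $m_n$ be the empirical law of $\Delta_n(X_1),\ldots,\Delta_n(X_{T_n})$. Under $\PP_n'$ the chain is stationary given $\F_n$.

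Take $f$ and $F_n$ as in Lemma \ref{lemForget}, with $t_n=\lceil\sqrt{T_n}\,\rceil$. At most $2t_nT_n$ pairs $(k,l)$ have $|k-l|<t_n$. For the other pairs,
\[
|\E_n'F_n(X_k)F_n(X_l)|\leq2\norm f_\infty\norm{P_{\theta_n}^{t_n}F_n(x_0)}_{L^2(\PP_n')},
\]
because $P_{\theta_n}$ is a contraction. Therefore
\[
\E_n'\left(m_n(f)-\gamma_h(f)\right)^2\leq\frac{8t_n}{T_n}\norm f_\infty^2+2\norm f_\infty\norm{P_{\theta_n}^{t_n}F_n(x_0)}_{L^2(\PP_n')}\to0 .
\]
So $m_n\to\gamma_h$ weakly, in $\PP_n'$-probability.

By stationarity, for each $u$,
\[
\E_n'\left[\int e^{u\cdot z}m_n(dz)\Big|\F_n\right]=e^{\psi_n(h_n+u)-\psi_n(h_n)} .
\]
This is tight, since (\ref{psilimit}) holds uniformly on compact sets. Hence $\int e^{u\cdot z}m_n(dz)$ is tight under $\PP_n'$, and Lemma \ref{lemU} applies. For each $g$ we obtain
\begin{equation}\label{chilimit}
\chi_{n,h_n}(g):=\log\int e^{(g-h_n)\cdot z}m_n(dz)+\tfrac12h_n^\top Ih_n\ \longrightarrow\ \tfrac12g^\top Ig .
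\end{equation}
The convergence holds in $\PP_n'$-probability, and by contiguity in $\PP$-probability. The convergent sequence $h_n$ was arbitrary. So by compactness, for all $M,a>0$,
\begin{equation}\label{chiunif}
\sup_{|h|\leq M}\PP\left(\left|\chi_{n,h}(g)-\tfrac12g^\top Ig\right|>a\right)\to0 .
\end{equation}

\medskip
\emph{Step 3: the actual particle.} With probability tending to one, $\tilde h_n$ belongs to the deterministic set $\Z^q-\sqrt N\ts$. This set has at most $(2M+1)^q$ points in the ball of radius $M$. We may realize the algorithm by running one chain from $x_0$ for each possible particle, and then selecting the chain with index $\tilde h_n$. Step 1, (\ref{chiunif}) and a union bound show that $\chi_{n,\tilde h_n}(g)\to\frac12g^\top Ig$ in probability, for each $g$.

The function $\chi_{n,\tilde h_n}$ is convex. In the variable $g=\sqrt N(\theta-\ts)$, the density $\pi_{n,T_n}$ is proportional to
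\[
\mu(\ts+g/\sqrt N)\exp\left(g\cdot\Delta_n-\chi_{n,\tilde h_n}(g)\right).
\]
By Lemma \ref{lemC}, it has the same Gaussian approximation as $\pi_n$ has in Theorem \ref{thm3}. Hence $\E\norm{\pi_{n,T_n}-\pi_n}_{TV}\to0$. The argument applies along any subsequence of window sizes and to any $T_n\to\infty$. So for every $a>0$ there is $L$ such that
\begin{equation}\label{joint}
\E\norm{\pi_{n,T}-\pi_n}_{TV}\leq a\quad\mbox{for all }n\geq L\mbox{ and }T\geq L .
\end{equation}

\medskip
\emph{Step 4: small windows.} Fix $n<L$ and the data. As in the proof of Lemma \ref{lemDyn}, (A2) implies that $P_{\theta^{(1)}}$ satisfies Doeblin's condition. The strong law of large numbers then holds from every starting point. So $Z_{n,T}(\theta)\to Z_n(\theta)/Z_n(\theta^{(1)})$ almost surely, for each $\theta\in\Theta$. By convexity, the convergence is almost surely uniform on the support of $\mu$, which is compact. Thus $\norm{\pi_{n,T}-\pi_n}_{TV}\to0$ almost surely, and also in expectation. Together with (\ref{joint}), this proves the theorem. \qed

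\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

Let $t_n\to\infty$, possibly along a subsequence of window sizes. We use the variable $g=\sqrt N(\theta-\ts)$. The chain starts at $\tilde h_n$, and its proposal increments have the $\Nor(0,\Sigma)$ density $\varphi$. We compare it with an ideal chain that has the same start and the same proposals, and accepts with probability
\[
\alpha(g,g')=\int\min\left\{1,e^{(g'-g)\cdot(\Delta_n-z)}\right\}\gamma_{g'}(dz).
\]

\emph{Step 1: coupling.} Draw $X'$ from $P^{t_n}_{\ts+g'/\sqrt N}(x_0,\cdot)$. Let $d_n(g')$ be the bounded Lipschitz distance between $\gamma_{g'}$ and the law of $\Delta_n(X')$ given the data. By Lemma \ref{lemForget}, $d_n(g')\to0$ in probability for each $g'$. Since $d_n\leq2$, we get $\E\int_{|g'|\leq M}d_n(g')\,dg'\to0$ for every $M$.

The function $y\mapsto\min\{1,e^y\}$ is $1$-Lipschitz. By (A4), the logarithm of the prior ratio tends to $0$ uniformly over $|g|,|g'|\leq M$. For such $g$ and $g'$, the acceptance probability of Algorithm \ref{algo2} therefore differs from $\alpha(g,g')$ by at most $(1+2M)d_n(g')+o(1)$.

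Run the two chains with the same increments $\zeta_1,\ldots,\zeta_m$ and the same uniform variables. The probability that they separate within $m$ steps is at most
\[
\PP\Big(|\tilde h_n|+\sum_{j\leq m}|\zeta_j|>M\Big)+m(1+2M)\norm\varphi_\infty\,\E\int_{|g'|\leq M}d_n(g')\,dg'+o(1).
\]
Let $n\to\infty$ and then $M\to\infty$. We find that this probability tends to $0$ for each fixed $m$.

\medskip
\emph{Step 2: the ideal chain.} In the variable $v=g-I^{-1}\Delta_n$, the ideal chain has a kernel $Q$ that depends neither on $n$ nor on the data. It accepts a move from $v$ to $v'$ with probability $\E\min\{1,e^Y\}$, where
\[
Y\sim\Nor(a-\sigma^2/2,\sigma^2),\qquad a=\tfrac12\left(v^\top Iv-v'^\top Iv'\right),\qquad\sigma^2=(v'-v)^\top I(v'-v).
\]
The reverse move has $-a$ in place of $a$, and exponential tilting of $Y$ shows that the ratio of the two acceptance probabilities is $e^a$. So $Q$ is reversible with respect to $\rho=\Nor(0,I^{-1})$. It is the exchange algorithm of \citet{murray} for a Gaussian location model.

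Accepted moves have an everywhere positive density, so $Q$ is irreducible and aperiodic. Hence $b_m(v):=\norm{Q^m(v,\cdot)-\rho}_{TV}\to0$ for almost every $v$ \citep[Theorem 1]{tierney}.

We check that the convergence is uniform over $|v|\leq M$. On this ball the probability of a move is at least some $c>0$, by continuity. The density of a move is at most the integrable function $\bar\varphi(v')=\sup_{|v|\leq M}\varphi(v'-v)$. Decomposing according to the time of the first move gives
\[
\sup_{|v|\leq M}b_m(v)\leq(1-c)^m+\sum_{j=1}^m(1-c)^{j-1}\int\bar\varphi(v')\,b_{m-j}(v')\,dv' .
\]
The right side tends to $0$ by dominated convergence.

\medskip
\emph{Step 3: conclusion.} By Step 1 and Part 3 of Theorem \ref{thm3}, for every $m$ and $M$,
\[
\limsup_{t,n\to\infty}\E\norm{\pi_n^{m,t}-\pi_n}_{TV}\leq\sup_{|v|\leq M}b_m(v)+\limsup_{n\to\infty}\PP\left(|\tilde h_n-I^{-1}\Delta_n|>M\right).
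\]
The sequence $\tilde h_n-I^{-1}\Delta_n$ is tight. Letting $m\to\infty$ and then $M\to\infty$ proves the theorem. \qed

\end{document}
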